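# A Short Proof of the $c\mu$-Rule for Static Admission in Loss Queueing Models

Claude

*Autonomous unpublished manuscript*

This note concerns a loss system with identical servers and several Poisson classes of customers, in which each class is admitted with a fixed probability whenever a server is free. Carrizosa, Conde and Muñoz-Márquez (1998) proved that, if the classes have distinct positive rejection surcharges per unit of service time, every optimal choice of these probabilities is a $c\mu$-rule. We prove their theorem by a single exchange of load between two classes. The argument needs no derivatives and no convexity, and the only property of Erlang's formula that it uses is that the probability of finding a free server is a positive function of the total load.

(*Loss Systems; Admission Control; Exchange Arguments; Continuous Knapsack Problem*)

## 1. Introduction

When servers are scarce and waiting is impossible, it may pay to turn a customer away although a server is free. Rules of this kind have long been studied. Miller (1969) treated a multiserver system whose classes differ in their rewards, and Lippman and Ross (1971) showed that a single server should select jobs by the ratio of expected reward to expected service time.

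Carrizosa et al. (1998) considered static randomized policies for any number of servers and class-dependent service times. Their main result, Theorem 3.4, says that an optimal policy admits the classes in decreasing order of that ratio and randomizes for at most one of them. They reach it in several stages. A concavity theorem of Harel (1990) is used to show that the objective is pseudoconcave. Gradient conditions then exclude solutions with two fractional components, and separate optimality criteria are derived for the vertices and the edges of the feasible cube. The rule is read off from these criteria.

Here we replace all these stages by one observation: if load is moved from one class to another with a higher ratio, the blocking probability stays the same and the reward goes up.

The exchange itself is classical. It is the usual justification of the greedy solution to the continuous knapsack problem (Dantzig 1957). Knapsack programs have also been applied to loss systems. Levi and Radovanović (2010) use one to bound the revenue of all policies and to construct a class selection policy with an approximation guarantee. In the related problem of static pricing, Elmachtoub and Shi (2023) compute the exact optimum by concave fractional programming, which is closer to the original approach. The point of this note is that the exact admission problem is already a knapsack problem on each set of policies with a common load. We know of no earlier proof of the theorem along these lines, although so elementary an argument may have been noticed before.

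The model is recalled in §2, and §3 contains the whole proof of the theorem. In §4, which that proof does not use, we recover the unimodality and uniqueness results that support the computation of an optimal policy. Conclusions are given in §5.

## 2. The Model

There are $c\ge 1$ identical servers, no waiting room, and $n$ classes of customers arriving in independent Poisson streams. Class $i$ has arrival rate $\lambda_i>0$ and independent service times with mean $s_i\in(0,\infty)$. Rejecting one of its customers costs $\Delta_i>0$ more than serving that customer. A *policy* is a vector $x\in[0,1]^n$, where $x_i$ is the probability of admitting a class-$i$ customer who finds a free server. Put

$$\rho_i=\lambda_i s_i,\qquad w_i=\lambda_i\Delta_i,\qquad \theta_i=\frac{w_i}{\rho_i}=\frac{\Delta_i}{s_i}.$$

Under policy $x$ the servers are offered the load $\rho\cdot x$. By Erlang's loss formula, which holds for general service times (Sevastyanov 1957), the stationary probability of a free server at offered load $u\geq 0$ is

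$$\Psi_c(u)=\frac{\sum_{k=0}^{c-1}u^k/k!}{\sum_{k=0}^{c}u^k/k!}>0.$$

Class $i$ is therefore served at rate $\lambda_i x_i\Psi_c(\rho\cdot x)$. Minimizing the cost rate amounts to maximizing the saving over rejecting everybody:

$$\max\ F(x)=(w\cdot x)\,\Psi_c(\rho\cdot x),\qquad\text{s.t. } x\in[0,1]^n. \tag{P}$$

We label the classes as follows.

ASSUMPTION A. *The ratios satisfy* $\theta_1>\theta_2>\cdots>\theta_n$.

Carrizosa et al. (1998) state their theorem for (P) with $\Delta_i=1$ for all $i$ and $s_1<\cdots<s_n$, which are their Assumptions A1 and A2. In that case $w=\lambda$ and $\theta_i=1/s_i$, so Assumption A holds. Ties are treated in Remark 3.1.

## 3. Optimality Conditions

The $c\mu$-rules are the points of the path $\alpha:[0,n]\to[0,1]^n$ that fills the coordinates one after another:

$$\alpha(k-1+\tau)=(\underbrace{1,\ldots,1}_{k-1},\tau,0,\ldots,0),\qquad k=1,\ldots,n,\quad 0\le\tau\le1.$$

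THEOREM 3.1 (Carrizosa et al. 1998, Theorem 3.4). *Under Assumption A, every optimal solution $x$ to (P) equals $\alpha(t)$ for some $t$ with $0<t\le n$.*

PROOF. Since $F(0)=0<F(1,\ldots,1)$, there is a last index $k$ with $x_k>0$. Suppose that $x_i<1$ for some $i<k$. Form $y$ from $x$ by raising $x_i$ by $\varepsilon/\rho_i$ and lowering $x_k$ by $\varepsilon/\rho_k$, with $\varepsilon>0$ so small that $y\in[0,1]^n$. Then $\rho\cdot y=\rho\cdot x$, so

$$F(y)-F(x)=\varepsilon\,(\theta_i-\theta_k)\,\Psi_c(\rho\cdot x)>0,$$

which contradicts optimality. Hence $x_i=1$ for all $i<k$, that is, $x=\alpha(k-1+x_k)$. □

REMARK 3.1. Without Assumption A, the same exchange shows that an optimal $x$ has $x_i=1$ whenever $\theta_i>\theta_k$ and $x_k>0$. Thus, with $\theta^*=\min\{\theta_k:x_k>0\}$, we have $x_i=1$ if $\theta_i>\theta^*$ and $x_i=0$ if $\theta_i<\theta^*$.

REMARK 3.2. The original proof can be shortened by keeping only the necessity half of its optimality criteria, which does not require pseudoconcavity. What remains still differentiates $F$ and analyzes the first-order conditions on the cube. The exchange removes those steps as well. In fact, Theorem 3.1 and its proof hold word for word if $\Psi_c$ is replaced by any positive function, which need not be monotone or even continuous.

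REMARK 3.3. Since the exchange preserves the load, Theorem 3.1 also holds under any additional constraint on $\rho\cdot x$ that leaves some nonzero policy feasible. An upper bound on the probability that all servers are busy is a constraint on $\rho\cdot x$.

## 4. Finding an Optimal Rejection Policy

Problem (P) has an optimal solution by compactness, and Theorem 3.1 places it on the path $\alpha$. To locate it, we again use the load. The map $t\mapsto u=\rho\cdot\alpha(t)$ is a piecewise linear bijection, with positive slopes, from $[0,n]$ onto $[0,R]$, where $R=\sum_i\rho_i$. Write $V(u)=w\cdot\alpha(t)$. This function is continuous and piecewise linear with successive slopes $\theta_1>\cdots>\theta_n$, so it is concave. The problem becomes

$$\max\ G(u)=V(u)\,\Psi_c(u),\qquad\text{s.t. } u\in[0,R].$$

Only now does the shape of Erlang's function matter. The fact we need is Lemma 7.1 of Carrizosa et al. (1998), who deduce it from Harel (1990).

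LEMMA 4.1. *The function $g=1/\Psi_c$ is convex on $[0,\infty)$, and strictly convex if $c>1$.*

To keep the note self-contained, a direct proof is given in the appendix. The standard argument for the ratio of a concave and a convex function (see, e.g., Avriel et al. 1988) now applies. Below, $G'(u;d)$ denotes the one-sided derivative of $G$ at $u$ in direction $d$.

THEOREM 4.1. *Let Assumption A hold. If $u,v\in[0,R]$ and $G(v)>G(u)$, then $G'(u;v-u)>0$. If $c>1$, then (P) has exactly one optimal solution.*

PROOF. Fix $u$ and set $H(z)=V(z)-G(u)g(z)$, so that $G(z)-G(u)=H(z)/g(z)$. The function $H$ is concave and $H(u)=0$. If $G(v)>G(u)$, then $H(v)>0$, and

$$G'(u;v-u)=\frac{H'(u;v-u)}{g(u)}\ge\frac{H(v)}{g(u)}>0.$$

Now let $c>1$ and let $u$ maximize $G$. Then $G(u)>0$, so $H$ is strictly concave. Also $H\le0$, with equality exactly at the maximizers of $G$. There is therefore only one maximizer, and Theorem 3.1 carries the uniqueness over to (P). □

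Passing from $u$ back to $t$ preserves the signs of one-sided derivatives. Theorem 4.1 thus gives Theorem 3.5 and Corollary 3.1 of Carrizosa et al. (1998), and it justifies the one-dimensional search that they propose.

## 5. Conclusions

The optimality of the $c\mu$-rule among static randomized policies rests on one feature of the model: blocking depends on the policy only through the total load. One exchange at constant load then determines the order in which the classes are admitted. Convexity of $1/\Psi_c$ is useful for the separate question of how much load to admit. The argument does not cover state-dependent policies, nor policies restricted to $\{0,1\}^n$, for which the exchange is not feasible.

## Appendix

PROOF OF LEMMA 4.1. For $j\ge1$ let $a_j=c(c-1)\cdots(c-j+1)$, which is positive for $j\le c$ and zero for $j>c$. For $u>0$ we have $g=1+1/h$, where $h(u)=\sum_{j=1}^{c}a_ju^{-j}$. Differentiating twice and symmetrizing in $i$ and $j$ gives

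$$h^3g''=2(h')^2-hh''=\sum_{i,j\ge1}a_ia_j\left[2ij-\frac{i(i+1)+j(j+1)}{2}\right]u^{-i-j-2}.$$

Fix $m\ge2$. The coefficient of $u^{-m-2}$ is $C_m=\sum_{i=1}^{m-1}p_ib_i$, where

$$p_i=a_ia_{m-i},\qquad b_i=3i(m-i)-\frac{m(m+1)}{2}.$$

The $b_i$ sum to zero, because $\sum_{i=1}^{m-1}i(m-i)=(m-1)m(m+1)/6$. Both sequences are symmetric under $i\mapsto m-i$, and for $1\le i\le m-2$,

$$p_{i+1}-p_i=(m-2i-1)\,a_ia_{m-i-1},\qquad b_{i+1}-b_i=3(m-2i-1).$$

Both are thus nonincreasing functions of $|i-m/2|$. As in Chebyshev's sum inequality, it follows that

$$(m-1)\,C_m=\sum_{1\le i<j\le m-1}(p_i-p_j)(b_i-b_j)\ge0.$$

Hence $g''\ge0$ on $(0,\infty)$. Moreover $C_{2c}=(c!)^2c(c-1)$, so $g''>0$ there when $c>1$. Since $g$ is continuous at $0$, the lemma follows. □
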